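# Exact Byzantine Thresholds for Zero Optimality Gap in Federated Learning with Aligned Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fed-NGA algorithm of Zuo et al. averages normalized client gradients. Suppose every local gradient has cosine at least $c>0$ with the global gradient. With exact gradients, Fed-NGA then reaches stationary points of a non-convex loss when $B$ of the $M$ clients are Byzantine and $M>(1+1/c)B$. We determine how far any algorithm can relax this condition. The answer is exact whenever $1/c$ is an integer, and it depends on the objective. For the average of all local losses, the Fed-NGA condition is necessary: without it, no number of rounds guarantees a small gradient, even when every stationary point is a global minimizer shared by all clients. For the average of the honest losses, the necessary and sufficient condition is $M>\max_{0\le x\le 1+1/c}x(B+2-x)$. In particular, about $2\sqrt M$ Byzantine clients can be tolerated however weak the alignment is, and no more in general. We attain this threshold with $\mathcal O(pM)$ server time per round in dimension $p$. Under slightly weaker alignment, we also construct convex instances that defeat a server with unlimited time and complete descriptions of the reported losses.

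## 1 Introduction

In federated learning (FL), a server trains a model from gradients that clients compute on private data. Byzantine clients may replace their gradients by arbitrary vectors. When the data are heterogeneous, the server cannot always tell such a client from an unusual honest one. Under the standard bound on gradient differences, this forces a positive error floor (Karimireddy et al., 2022).

Zuo et al. (2025) avoid the floor by measuring heterogeneity through directions alone. Their Type II assumption bounds the distance between the normalized local and global gradients by $\theta'$. Equivalently, the cosine between them is at least $c=1-(\theta')^2/2$. Their Theorem 3.9 gives Fed-NGA zero optimality gap, meaning that the averaged gradient norm tends to zero, if $(1+c-\sigma')C_\alpha>1$. Here $C_\alpha$ is the honest weight and $\sigma'$ measures sampling noise. With equal weights and exact gradients, the condition reads

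$$M>\nu B,\qquad \nu=1+1/c. \tag{1}$$

It is natural to suspect that (1) is only a limitation of averaging. Aligned losses have the same stationary points, so the server could find one by following any single honest client. Moreover, a shared minimizer can be recovered against any Byzantine minority if the clients disclose their entire losses (Gupta and Vaidya, 2020). The usual lower bounds confuse two strongly convex problems with different minimizers, and so do not apply.

We show that an honest majority is nevertheless insufficient, and we locate the threshold. Table 1 places the results, and Appendix A discusses earlier work.

**Table 1.** Conditions for zero optimality gap. The last two rows are stated for integer $1/c$.

| Reference | Heterogeneity | Objective | Result |
|---|---|---|---|
| Karimireddy et al. (2022) | bounded gradient differences | honest | positive error floor |
| Gupta and Vaidya (2020) | redundant minimizers, losses disclosed | honest | $M>2B$ suffices |
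| Zuo et al. (2025) | cosine at least $c$ | all-client | $M>\nu B$ suffices |
| **This work** | cosine at least $c$ | all-client | $M>\nu B$ is necessary |
| **This work** | cosine at least $c$ | honest | $M>\max_{0\le x\le\nu}x(B+2-x)$ is necessary and sufficient |

**Contributions:**

- **Algorithmically**, we combine normalized gradients with a graph of disputes between clients. For the honest objective, the resulting method tolerates $\Theta(cM+\sqrt M)$ Byzantine clients, whereas (1) allows fewer than $cM$.
- **Theoretically**, we prove matching lower bounds for both objectives, against all randomized algorithms that query values and gradients. In particular, condition (1) cannot be weakened for the all-client objective at any Byzantine fraction $1/n$, $n\ge3$.
- **Information-theoretically**, we show that almost the same thresholds hold for convex losses and a server that sees the reported functions in full.

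## 2 Problem Statement

### 2.1 Problem Setup

**FL optimization problem:** There are $M$ equally weighted clients, forming the set $\mathcal M$, with losses $F_m:\mathbb R^p\to\mathbb R$. An unknown set $\mathcal B$ of at most $B$ clients is Byzantine, where $1\le B<M/2$. The other clients form the honest set $\mathcal H$. The global loss is

$$F=\frac1{|\mathcal N|}\sum_{m\in\mathcal N}F_m .$$

The *all-client objective*, used by Zuo et al., has $\mathcal N=\mathcal M$. The *honest objective*, used by Karimireddy et al. (2022) and Allouah et al. (2023), has $\mathcal N=\mathcal H$.

**Byzantine attack:** In each round the server broadcasts a point $w$. An honest client $m$ returns $F_m(w)$ and $g_m=\nabla F_m(w)$, while Byzantine clients answer arbitrarily. The server may use client identities, the whole history, randomness and unlimited computation. It finally outputs a point $\hat w$. Local steps and client-specific queries can be simulated by further rounds.

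**Alignment:** We write $x\sim_c y$ if the vectors $x,y$ are both zero, or are both nonzero and satisfy $\langle x,y\rangle\ge c\|x\|\|y\|$. The normalization of the zero vector is zero.

### 2.2 Algorithm Description

Our method, Fed-DNG (disputes and normalized gradients), is designed for the honest objective. It uses the constants $L,\Delta,c$ of Section 3.1 and a length $T$. Set

$$\eta=\sqrt{\frac{2\Delta}{LT}},\qquad \tau=\frac{M}{c^2}\sqrt{\frac{2L\Delta}{T}} .$$

For a nonempty set $\mathcal A$ of clients, $\mathrm{Run}(\mathcal A)$ denotes Fed-NGA restricted to $\mathcal A$:

$$w^0=0,\qquad w^{t+1}=w^t-\frac{\eta}{|\mathcal A|}\sum_{m\in\mathcal A}\frac{g_m^t}{\|g_m^t\|},\qquad t=0,\dots,T-1 .$$

Clients outside $\mathcal A$ still report their gradients. A *random iterate* of a run is drawn uniformly from $w^0,\dots,w^{T-1}$.

**Probing:** Each client leads one run alone. An honest leader makes every honest gradient small on average. So if a client reports large gradients during a probe, that client or the leader is Byzantine. We record this as a dispute.

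**Resolving disputes:** An undisputed probe is safe to output. Many disjoint disputes let the server discard enough Byzantine clients to restore (1). In the remaining case, one client is in so many disputes that it must be Byzantine.

> **Algorithm 1: Fed-DNG**
>
> 1. For each $m$, perform $\mathrm{Run}(\{m\})$ and record $S_{m,l}=\frac1T\sum_{t<T}\|g_l^t\|$ for every client $l$.
> 2. Set $V=\{m:S_{m,m}\le\tau\}$. Join distinct $m,l\in V$ if $\max\{S_{m,l},S_{l,m}\}>\tau$.
> 3. If the graph on $V$ has an isolated vertex $m$, output a random iterate of the recorded $\mathrm{Run}(\{m\})$.
> 4. Otherwise, take an inclusion-minimal set of edges covering $V$. Its components are stars with at least two vertices. Let $q$ be their number.
> 5. If $q\ge\nu$, choose one edge from each star. Let $\mathcal A$ be $\mathcal M$ without these $2q$ endpoints, and output a random iterate of $\mathrm{Run}(\mathcal A)$.
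> 6. If $q<\nu$, delete the center of a largest star from $V$ and return to step 3.

## 3 Theoretical Results

### 3.1 Assumptions

**Assumption 3.1 (Smoothness).** For $m\in\mathcal N$, the gradient $\nabla F_m$ is $L$-Lipschitz. Also $F(0)-\inf F\le\Delta$.

**Assumption 3.2 (Type II Heterogeneity).** There is $c\in(0,1]$ such that $\nabla F_m(w)\sim_c\nabla F(w)$ for all $w$ and all $m\in\mathcal N$.

The second assumption is Assumption 3.6 of Zuo et al., with its meaning at zero gradients made explicit. Our lower bounds use equal weights and no sampling noise, so they also apply to their more general setting.

We call $(M,B,c)$ *solvable* if, for every $p$ and all $L,\Delta,\varepsilon>0$, some algorithm with a bounded number of rounds achieves $\mathbb E\|\nabla F(\hat w)\|\le\varepsilon$ on all such instances, under every attack.

### 3.2 Convergence Analysis

Define

$$\Psi(B,\nu)=\max_{0\le x\le\nu}x(B+2-x)=\begin{cases}\nu B-\nu(\nu-2), & B\ge 2(\nu-1),\\[2pt] (B+2)^2/4, & B\le 2(\nu-1).\end{cases}$$

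**Theorem 3.3.** *Consider the honest objective under Assumptions 3.1 and 3.2, and let $M>\Psi(B,\nu)$. Fed-DNG uses at most $(M+1)T$ rounds, and*

$$\mathbb E\|\nabla F(\hat w)\|\le\frac Mc\,\max\Big\{\frac1c,\ \frac1{M-\Psi(B,\nu)}\Big\}\sqrt{\frac{2L\Delta}{T}} .$$

*Each round takes $\mathcal O(pM)$ server time, and the graph operations take $\mathcal O(M^3)$ time in total.*

*Proof.* See Appendix B. ∎

**Remark 3.4.**

- The hypothesis holds for every $c>0$ once $B<2\sqrt M-2$.
- The exponent of $T$ is optimal in high dimension, even for identical honest clients (Carmon et al., 2020).
- The gain cannot come from a rule that extracts a descent direction from a single round. Let $\nu\ge3$ be an integer and $M=\nu B$. Let $B$ clients report each unit vertex $v_1,\dots,v_\nu$ of a centered regular simplex. Each vector $-v_i/(\nu-1)$ is then a possible global gradient. These vectors sum to zero, so no direction descends for all of them. Theorem 3.3 still applies.

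### 3.3 Lower Bounds

Put $\varepsilon_0=\frac12\sqrt{L\Delta/M}$. In this subsection $n$ is an integer with $3\le n\le M$ and

$$M\le nB\ \ \text{(all-client objective)},\qquad M\le n(B+2-n)\ \ \text{(honest objective)}. \tag{2}$$

#### 3.3.1 With any finite number of rounds

**Theorem 3.5.** *Assume (2), $c\le1/(n-1)$ and $p=n-1$. Fix any $T$, any randomized $T$-round algorithm and any $\zeta\in(0,1)$. There are an instance satisfying Assumptions 3.1 and 3.2 and an attack for which*

$$\mathbb P\big\{\|\nabla F(\hat w)\|\ge\varepsilon_0\big\}\ge\frac{1-\zeta}{n}.$$

*In this instance, $F$ and all $F_m$, $m\in\mathcal N$, are coercive. They have the same compact convex set of stationary points, which is their set of global minimizers.*

*Proof.* See Appendices C and D. ∎

**Remark 3.6.**

- The floor $\varepsilon_0$ does not depend on $T$. Adding unused coordinates gives the same bound in every higher dimension.
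- For the all-client objective with $M=nB$, condition (1) says $c>1/(n-1)$. The theorem covers exactly the remaining values of $c$, including equality.
- In that case the probability $1/n$ is also optimal. Following one uniformly chosen client fails with probability at most $1/n+o(1)$ as $T\to\infty$, by Lemma B.1. So beyond the Fed-NGA threshold, no algorithm is more reliable than trusting a random client.

#### 3.3.2 With complete descriptions of the losses

A server that saw the reported losses in full could solve the instances of Theorem 3.5 by a majority vote on their minimizers. Lowering $c$ from $1/(n-1)$ to $1/n$ removes this possibility.

**Theorem 3.7.** *Assume (2), $c\le1/n$ and $p=n$. There are functions $H_1,\dots,H_M$ and $n$ instances with convex nonnegative losses, satisfying Assumptions 3.1 and 3.2, such that:*

1. *in every instance, each honest client $m$ has $F_m=H_m$;*
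2. *every $w\in\mathbb R^n$ has $\|\nabla F(w)\|\ge\varepsilon_0$ in at least one instance.*

*Hence, if every client $m$ reports $H_m$, any procedure fails to reach accuracy below $\varepsilon_0$ with probability at least $1/n$ on one of the instances.*

*Proof.* See Appendices C and E. ∎

**Remark 3.8.**

- These losses do not attain their infima, as with logistic regression on separable data. This is why the result is consistent with Gupta and Vaidya (2020).
- Both constructions use very unequal gradient norms, which Type II heterogeneity allows. This is unavoidable. Suppose also that $\|\nabla F_m\|\ge\|\nabla F\|/\Gamma$ for all honest $m$. By (4) below, some probe $m$ has $S_{m,l}\le\tau$ for a majority of clients $l$. One of them is honest, so the average of $\|\nabla F\|$ on any such probe is at most $\Gamma\tau$.

### 3.4 Exact Thresholds

**Corollary 3.9.**

1. *For the all-client objective, $M>\nu B$ is sufficient for solvability and $M>\lfloor\nu\rfloor B$ is necessary. The two coincide if $1/c$ is an integer or $B$ divides $M$.*
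2. *For the honest objective, $M>\Psi(B,\nu)$ is sufficient and $M>\Psi(B,\lfloor\nu\rfloor)$ is necessary. The two coincide if $1/c$ is an integer or $c\le2/B$.*

*In particular, the honest objective is solvable for every $c>0$ if and only if $M>(B+2)^2/4$.*

*Proof.* Sufficiency follows from Lemma B.1 with $\mathcal A=\mathcal M$ and from Theorem 3.3.

If $M\le\lfloor\nu\rfloor B$, take $n=\lceil M/B\rceil$. If $M\le\Psi(B,\lfloor\nu\rfloor)$, take $n=\min\{\lfloor\nu\rfloor,\lfloor B/2\rfloor+1\}$, for which $n(B+2-n)=\lfloor\Psi(B,\lfloor\nu\rfloor)\rfloor\ge M$. In both cases (2) holds and $n\le\min\{\nu,M\}$. Also $M>2B$ forces $n\ge3$. Thus Theorem 3.5 applies.

Finally, if $c\le2/B$, then both $\Psi(B,\nu)$ and $\Psi(B,\lfloor\nu\rfloor)$ have integer part $\lfloor(B+2)^2/4\rfloor$. The other coincidences are immediate. ∎

## 4 Numerical Examples

Table 2 evaluates Corollary 3.9. The two objectives behave alike when the gradients are well aligned. As $c$ decreases, the tolerance for the all-client objective falls to zero, while that for the honest objective stays near $2\sqrt M$.

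**Table 2.** The largest number of Byzantine clients that any algorithm tolerates.

| $M$ | Objective (optimal method) | $c=1/2$ | $c=1/5$ | $c=1/10$ | $c=1/100$ |
|---|---|---|---|---|---|
| $100$ | all-client (Fed-NGA) | 33 | 16 | 9 | 0 |
| $100$ | honest (Fed-DNG) | 34 | 20 | 17 | 17 |
| $10^4$ | all-client (Fed-NGA) | 3333 | 1666 | 909 | 99 |
| $10^4$ | honest (Fed-DNG) | 3334 | 1670 | 918 | 197 |

## 5 Conclusion

For integer $1/c$, Fed-NGA already tolerates as many Byzantine clients as any algorithm can on the all-client objective. On the honest objective, disputes across runs raise the tolerance to a second exact threshold.

Some questions remain. For non-integer $1/c$, our necessary and sufficient conditions can differ by the rounding of $\nu$. Fed-DNG assumes exact gradients, and we have not optimized its dependence on $M$. We also do not determine the optimal dependence of the thresholds on the noise level $\sigma'$.

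## Appendix A. Related Works in Detail

**Breakdown under heterogeneity:** The closest lower bound is that of Allouah et al. (2023). They assume that the variance of the honest gradients is at most $G^2+D^2\|\nabla F\|^2$, and show that the breakdown fraction is at most $1/(2+D^2)$. Gaucher et al. (2026) and Ruan et al. (2026) develop rates and error bounds in that model. It does not capture Type II heterogeneity, since $D^2$ can be of order $M$ even for parallel gradients. We know of no earlier lower bound against all algorithms under Assumption 3.2.

**Disputes:** Recording and discarding pairs that contain a faulty party are standard in secure computation (Hirt et al., 2000; Beerliová-Trubíniová and Hirt, 2006). The number $\lfloor(B+2)^2/4\rfloor+1$ also appears in the sequential diagnosis of a ring of processors (Preparata et al., 1967). Our counting argument for step 6 is of the same kind as theirs. The new points are the test that produces disputes from alignment, its combination with (1), and the losses showing that the combination is optimal.

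**Hard instances:** Placing groups of clients at the vertices of a simplex is familiar from vector consensus (Vaidya and Garg, 2013). Hiding a small region from a local oracle is familiar from optimization lower bounds (see Kornowski and Shamir, 2022). Here the difficulty is to obtain losses that are bounded below, aligned at every point, and aligned with their own average.

## Appendix B. Proof of Theorem 3.3

The following lemma is the descent argument of Zuo et al., applied to a subset of the clients. It holds for both objectives.

**Lemma B.1.** *Suppose at most a fraction $\beta$ of $\mathcal A$ is Byzantine, and $\gamma=c(1-\nu\beta)>0$. Then $\mathrm{Run}(\mathcal A)$ satisfies*

$$\frac1T\sum_{t<T}\|\nabla F(w^t)\|\le\frac1\gamma\sqrt{\frac{2L\Delta}T}.$$

*Proof.* The inner product of $\nabla F$ with a normalized report is at least $c\|\nabla F\|$ for an honest client, and at least $-\|\nabla F\|$ for any client. We have $c(1-\beta)-\beta=\gamma$, and each step has length at most $\eta$. Therefore

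$$F(w^{t+1})\le F(w^t)-\eta\gamma\|\nabla F(w^t)\|+L\eta^2/2 .$$

Sum over $t$ and substitute $\eta$. ∎

**Every dispute involves a Byzantine client.** For $l\in\mathcal N$, alignment gives

$$c\|\nabla F_l\|\|\nabla F\|\le\sum_{m\in\mathcal N}\langle\nabla F_m,\nabla F\rangle=|\mathcal N|\,\|\nabla F\|^2 .$$

Since the gradients vanish together, at every point we have

$$\|\nabla F_l\|\le (M/c)\|\nabla F\|. \tag{3}$$

Lemma B.1 with $\beta=0$ and (3) give

$$S_{m,l}\le\tau\qquad\text{for all } m,l\in\mathcal H. \tag{4}$$

Thus $\mathcal H\subseteq V$ after step 2, and every edge has a Byzantine endpoint. In a minimal edge cover, each edge has an endpoint of degree one, so the components in step 4 are indeed stars.

**Step 6 deletes only Byzantine clients.** Suppose that $d$ clients have been removed so far, all Byzantine. A largest star has at least $(M-d)/q$ vertices. If its center were honest, all its leaves would be Byzantine. Each of the other $q-1$ stars also contains a Byzantine client. Hence

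$$B-d\ge\frac{M-d}{q}-1+(q-1).$$

This gives $M\le q(B+2-q)-(q-1)d\le\Psi(B,\nu)$, because $q<\nu$. That contradicts the hypothesis. So $\mathcal H\subseteq V$ always holds, and the algorithm stops after at most $B$ deletions.

**Output in step 3.** If $m$ is isolated, then $S_{m,l}\le\tau$ for all $l\in V$, and hence for all honest $l$. Since $F$ is the honest average,

$$\mathbb E\|\nabla F(\hat w)\|\le\frac1{|\mathcal H|}\sum_{l\in\mathcal H}S_{m,l}\le\tau .$$

This holds even if $m$ is Byzantine.

**Output in step 5.** The $q$ chosen edges are disjoint, so $q\le B$. The set $\mathcal A$ has $M-2q>0$ clients, of which at most $B-q$ are Byzantine. Since $q\ge\nu\ge2$,

$$M-2q-\nu(B-q)=M-\nu B+q(\nu-2)\ge M-\nu(B+2-\nu)\ge M-\Psi(B,\nu).$$

Lemma B.1 therefore applies with $\gamma\ge c\,(M-\Psi(B,\nu))/M$.

The two output cases give the stated bound. A round requires $M$ norms and one vector sum, and each pass through steps 3–6 needs $\mathcal O(M^2)$ graph operations. ∎

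## Appendix C. Common Setup for the Lower Bounds

**Scaling:** It suffices to treat $L=2M$ and $\Delta=2$, for which $\varepsilon_0=1$. The general case follows by replacing each loss $f(w)$ with $\frac\Delta2 f\big(w\sqrt{L/(M\Delta)}\big)$. It also suffices to treat the largest allowed $c$.

**Scenarios:** We define groups $\mathcal G_1,\dots,\mathcal G_n$ and $n$ scenarios. Scenario $i$ has a set $\mathcal C_i$ of clients whose losses dominate the average.

- *All-client objective.* Partition $\mathcal M$ into $n$ nonempty groups of size at most $B$. In scenario $i$, let $\mathcal B=\mathcal C_i=\mathcal G_i$.
- *Honest objective.* Set aside clients $m_1,\dots,m_n$. Partition the rest into $n$ possibly empty groups of size at most $B+1-n$. In scenario $i$, let $\mathcal C_i=\{m_i\}$ and $\mathcal B=\mathcal G_i\cup\{m_l:l\ne i\}$.

Both partitions exist by (2). In either case $|\mathcal B|\le B$, and the objective averages over $\mathcal N_i=\mathcal C_i\cup\bigcup_{j\ne i}\mathcal G_j$.

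**Simplex coordinates:** Let $k=n-1\ge2$. Take unit vectors $v_1,\dots,v_n\in\mathbb R^k$ with pairwise inner products $-1/k$. They satisfy $\sum_lv_l=0$ and $\sum_lv_lv_l^\top=\frac nkI$.

For $u\in\mathbb R^k$, write $z_l=\langle v_l,u\rangle$. Then $\sum_l z_l=0$, so some $z_l$ is nonpositive. Also $\max_lz_l\to\infty$ as $\|u\|\to\infty$. For real numbers $e_l$ with mean $\bar e$, expanding the square gives

$$\Big\|\sum_le_lv_l\Big\|^2=\frac nk\sum_l(e_l-\bar e)^2\ge\frac12\Big(\max_le_l-\min_le_l\Big)^2. \tag{5}$$

**Cone property:** If $x\ne0$ and $x\sim_cy_l$ for all $l$, then $x\sim_c\sum_l\theta_ly_l$ for all nonnegative $\theta_l$ that are not all zero. Indeed, $\langle x,\sum_l\theta_ly_l\rangle\ge c\|x\|\sum_l\theta_l\|y_l\|>0$.

**Smoothed hinge:** Let $h(z)=\frac12-z$ for $z\le0$, $h(z)=\frac12(1-z)^2$ on $[0,1]$, and $h(z)=0$ for $z\ge1$. This function is convex and has a 1-Lipschitz derivative.

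In both constructions, scenario $i$ will have $\|\nabla F\|\ge1$ wherever $z_i\le0$. Thus no point is good for all scenarios.

## Appendix D. Proof of Theorem 3.5

Here $w=u\in\mathbb R^k$ and $c=1/k$. The losses rise steeply across the facets of a simplex of unknown size. In scenario $i$, their minimizers lie in a thin trench along facet $i$. The reports are the same in all scenarios outside thin slabs along the facets.

### D.1 Construction

Fix an integer $K\ge n2^{nT}/\zeta$. Put $r=1/K$, and let $\rho\in\{1,1+r,\dots,2-r\}$. Choose the following smooth functions on $\mathbb R$, each with bounded first and second derivatives.

- $\phi$ is independent of $\rho$. It satisfies $0\le\phi'\le1$, $|\phi|\le A$ for some constant $A$, and $\phi(z)=z$ on $[-2k,2]$.
- $\chi$ takes values in $[0,1]$. It equals $1$ outside $(\rho+\frac r8,\rho+\frac{7r}8)$ and $0$ on $[\rho+\frac r4,\rho+\frac{3r}4]$.
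- $\omega$ vanishes for $z\le\rho$, has $\omega'>0$ for $z>\rho$, and equals $5z$ for $z\ge\rho+r$.
- $\tilde\omega$ equals $\omega$ outside $(\rho,\rho+r)$. Its derivative is negative on $(\rho,\rho+\frac r2)$ and positive on $(\rho+\frac r2,\infty)$, and

$$|\tilde\omega'|\ge5(1+A|\chi'|)\quad\text{on } J=[\rho+\tfrac r8,\rho+\tfrac r4]\cup[\rho+\tfrac{3r}4,\infty).$$

To obtain $\tilde\omega$, first choose a smooth derivative with the required values, signs and sizes. Then add a nonnegative bump in the right half of $(\rho,\rho+r)$, or a nonpositive bump in the left half, so that the integral over this interval is $5(\rho+r)$.

In scenario $i$, define

$$\Omega=\tilde\omega(z_i)+\sum_{l\ne i}\omega(z_l),\qquad Q_0=\Omega-\chi(z_i)\phi(z_i),\qquad Q_j=\Omega+\chi(z_i)\phi(z_j)\quad(j\ne i,\ 1\le j\le n).$$

For a small $\lambda>0$ and $\kappa=\lambda/(4k)$, put

$$F=h(z_i)+\lambda Q_0,\qquad R_i=\frac1{|\mathcal C_i|}\Big(|\mathcal N_i|F-\kappa\sum_{j\ne i}|\mathcal G_j|Q_j\Big).$$

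Clients in $\mathcal G_j$, $j\neq i$, hold $\kappa Q_j$. Clients in $\mathcal C_i$ hold $R_i$. The average over $\mathcal N_i$ is exactly $F$.

### D.2 Alignment

Fix $j\ne i$, and write $x=\nabla Q_j$ and $y=\nabla Q_0$. We claim that

$$(k+1)\|x-y\|^2\le(k-1)\|x+y\|^2,\quad\text{equivalently}\quad 2k\langle x,y\rangle\ge\|x\|^2+\|y\|^2. \tag{6}$$

The second form implies $x\sim_{1/k}y$ and $\|x\|\le2k\|y\|$.

Write $a=\nabla\Omega=\sum_la_lv_l$, where $a_i=\tilde\omega'(z_i)$ and $a_l=\omega'(z_l)$ for $l\neq i$. Some $z_l$ is nonpositive, so some $a_l$ is zero. By (5), $\|a\|\ge\max_l|a_l|/\sqrt2$.

*Case 1: $z_i\in[\rho+\frac r4,\rho+\frac{3r}4]$.* Here $x=y=a$, so (6) holds.

*Case 2: either $z_i\in J$, or $z_i<\rho+\frac r8$ and some $z_l\ge2$.* Put $D=1+A|\chi'(z_i)|$. In both situations $\max_l|a_l|\ge5D$, so $\|a\|>3D$. Also $\|x-a\|\le D$ and $\|y-a\|\le D$. Thus $\|x-y\|\le2D$ and $\|x+y\|\ge4D$, which proves (6) since $k\ge2$. Both vectors are nonzero.

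*Case 3: $z_i<\rho+\frac r8$ and all $z_l<2$.* All $z_l$ then lie in $(-2k,2)$, so $x=a+v_j$ and $y=a-v_i$. Since $a_i\le0\le a_j$,

$$\langle a,v_j-v_i\rangle=(1+1/k)(a_j-a_i)\ge0 .$$

Therefore $\|x+y\|^2\ge\|v_j-v_i\|^2=2+2/k$, while $\|x-y\|^2=2-2/k$. This proves (6). Both vectors are nonzero, because $x\ne y$ and (6) makes them vanish together.

Next we show that

$$\nabla Q_j\sim_{1/k}\nabla F,\qquad\|\nabla F\|\ge\max\{|h'(z_i)|,\ \lambda\|\nabla Q_0\|\}. \tag{7}$$

If $z_i\ge1$, then $\nabla F=\lambda y$ and (7) follows from (6).

If $z_i<1$, then $a_i=0$ and $\chi=1$ near $z_i$. So $x$ is a nonzero nonnegative combination of the vectors $v_l$, $l\ne i$. Each of these has cosine $1/k$ with $-v_i$, so the cone property gives $x\sim_{1/k}-v_i$. A second application gives

$$x\sim_{1/k}|h'(z_i)|(-v_i)+\lambda y=\nabla F .$$

Moreover $\langle y,-v_i\rangle=\frac1k\sum_{l\ne i}a_l+\phi'(z_i)\ge0$, which gives the norm bound in (7).

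By (6) and (7), $\kappa\|\nabla Q_j\|\le\frac12\|\nabla F\|$. Hence $\nabla R_i$ is a positive multiple of $\nabla F+e$ for some $e$ with $\|e\|\le\frac12\|\nabla F\|$. It follows that $\nabla R_i\sim_{\sqrt3/2}\nabla F$. This verifies Assumption 3.2. Also, (7) gives $\|\nabla F\|\ge1$ when $z_i\le0$.

### D.3 Smoothness and minimizers

The functions $Q_0,Q_j$ have Lipschitz gradients and are bounded below. There are finitely many pairs $(i,\rho)$. So a single sufficiently small $\lambda$ makes all losses $2M$-smooth and gives $F(0)-\inf F\le2$ for every pair.

Each loss is the sum of a nonnegative multiple of $h(z_i)$, a positive multiple of $\Omega$, and a bounded function. Since $\Omega-5\max_lz_l$ is bounded below, each loss is coercive.

By (7) and the three cases, stationary points occur exactly in Case 1 with all $a_l=0$. The common stationary set is therefore

$$\{w:\ z_i=\rho+r/2,\ \ z_l\le\rho\text{ for all }l\ne i\}.$$

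This set is compact and convex, so each loss is constant on it. By coercivity, it is the set of global minimizers of each loss.

### D.4 The attack

For every $j$, put $\bar Q_j=\sum_l\omega(z_l)+\phi(z_j)$. In scenario $i$, the clients of $\mathcal G_i$ answer according to $\kappa\bar Q_i$. For the honest objective, each Byzantine client $m_l$ answers according to the loss $R_l$ of scenario $l$, with the same $\rho$.

Call $w$ *clean for $\rho$* if no $z_l$ lies in $(\rho,\rho+r)$, and let $I(w,\rho)=\{l:z_l>\rho\}$. At a clean point, all values and gradients can be computed by two substitutions:

- replace $\chi$ by $1$;
- replace $\omega(z_l)$ and $\tilde\omega(z_l)$ by $5z_l$ if $l\in I(w,\rho)$, and by $0$ otherwise.

In particular, every group $\mathcal G_j$ answers according to $\kappa\bar Q_j$. The list of answers at a clean point is thus $\Phi(w,I(w,\rho))$, for a map $\Phi$ that depends on neither $i$ nor $\rho$.

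Fix the random seed of the algorithm. For each $\rho$, consider the ideal run in which every query $w$ receives $\Phi(w,I(w,\rho))$. Each query has at most $2^n$ possible answers. Hence at most $\sum_{t<T}2^{nt}\le2^{nT}$ distinct points are queried in all ideal runs together.

The intervals $(\rho,\rho+r)$ are disjoint, so each of these points fails to be clean for at most $n$ values of $\rho$. For all but $n2^{nT}\le\zeta K$ values of $\rho$, every query of the ideal run is therefore clean. For such $\rho$, induction on the round shows that the real run equals the ideal run in all $n$ scenarios. Their common output has $z_i\le0$ for some $i$, and then $\|\nabla F(\hat w)\|\ge1$ in scenario $i$.

Thus, for each seed, a uniformly random pair $(i,\rho)$ causes failure with probability at least $(1-\zeta)/n$. Averaging over the seed yields a fixed pair with the same bound. ∎

## Appendix E. Proof of Theorem 3.7

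Write $w=(u,s)\in\mathbb R^k\times\mathbb R$. Let $\mu=\sqrt{2/k}$ and $\psi(z)=\log(1+e^z)$. Define

$$U_j(u)=z_j+h(2-z_j)+2\sum_{l\ne j}h(2-z_l),\qquad Q_j=\psi(U_j(u)+\mu s),$$

$$P_i=h(z_i)+\sum_lh(3-z_l)+\psi(\mu s).$$

The functions $Q_j$ and $P_i$ are convex and nonnegative, with bounded Lipschitz gradients. Each $P_i$ is 2-smooth. Indeed, its $u$-part is a sum of 1-smooth functions of the separate $z_l$, we have $\sum_lv_lv_l^\top\preceq2I$, and $\mu^2\psi''\le1$.

**Alignment.** We claim that $\nabla Q_j\sim_{c_0}\nabla P_i$ for $j\ne i$, where $c_0=1/\sqrt{n^2-1}>1/n$.

The vector $\nabla Q_j$ is a positive multiple of $(b,\mu)$, where $b=\sum_le_lv_l$ with

$$e_j=1+|h'(2-z_j)|\in[1,2],\qquad e_l=2|h'(2-z_l)|\in[0,2]\quad(l\ne j).$$

The vector $\nabla P_i$ is a nonnegative combination of the following three kinds of vectors. By the cone property, it suffices to check each kind.

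1. *The vector $(0,1)$, whose coefficient is always positive.* The $e_l$ lie in an interval of length $2$, so (5) gives $\|b\|^2\le n^2/k$. The cosine with $(b,\mu)$ is at least $(1+n^2/2)^{-1/2}\ge c_0$.

2. *The vector $(-v_i,0)$, present only if $z_i<1$.* Then $e_i=0$. Put $E=\sum_le_l\ge1$. We have $\langle b,-v_i\rangle=E/k$ and $\|b\|\le E$, so the cosine is at least
$$\frac{E}{k\sqrt{E^2+\mu^2}}\ge\frac1{k\sqrt{1+2/k}}=c_0 .$$

3. *The vector $(v_l,0)$, present only if $z_l>2$.* Then $e_l=2$. Put $E=\sum_{l'}(2-e_{l'})$. Some $z_{l'}$ is nonpositive, and for that index $e_{l'}\le1$, so $E\ge1$. From $b=-\sum_{l'}(2-e_{l'})v_{l'}$ we get $\langle b,v_l\rangle=E/k$ and $\|b\|\le E$. The bound of the previous case applies.

**Comparison of norms.** There is a constant $C_1$ such that $\|\nabla Q_j\|\le C_1\|\nabla P_i\|$ everywhere.

If some $z_l>3$, the coefficient of $v_l$ in $\nabla_uP_i$ is $1$. The coefficient at an index with $z_{l'}\le0$ is nonpositive. By (5), $\|\nabla P_i\|\ge1/\sqrt2$, and $\nabla Q_j$ is bounded.

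Otherwise $u$ lies in the compact set $\{\max_lz_l\le3\}$, where $U_j\le C_2$ for some $C_2\ge0$. There $\psi'(U_j+\mu s)\le e^{C_2}\psi'(\mu s)$, while $\|\nabla P_i\|\ge\mu\psi'(\mu s)$. This proves the comparison.

**The instances.** Let $\kappa>0$ be small. In scenario $i$, clients in $\mathcal G_j$, $j\ne i$, hold $\kappa Q_j$. Clients in $\mathcal C_i$ hold $|\mathcal N_i|P_i/|\mathcal C_i|$. Then

$$F=P_i+\frac{\kappa}{|\mathcal N_i|}\sum_{j\ne i}|\mathcal G_j|Q_j,\qquad\|\nabla F-\nabla P_i\|\le\kappa C_1\|\nabla P_i\| .$$

As $\kappa\to0$, the angle between $\nabla F$ and $\nabla P_i$ tends to zero uniformly in $w$. Since $c_0>1/n$, Assumption 3.2 holds with $c=1/n$ for small $\kappa$. For small $\kappa$ all losses are also $2M$-smooth, and

$$F(0)-\inf F\le\tfrac12+\log2+\mathcal O(\kappa)\le2 .$$

Set $H_m=\kappa Q_j$ for $m\in\mathcal G_j$. For the honest objective, also set $H_{m_l}=|\mathcal N_l|P_l$. These functions do not depend on the scenario, which proves the first assertion.

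For the second assertion, take any $w$ and choose $i$ with $z_i\le0$. The coefficient of $v_i$ in $\nabla_uP_i$ is $-1$ and the others are nonnegative, so $\langle\nabla_uP_i,-v_i\rangle\ge1$. Since $\langle\nabla Q_j,\nabla P_i\rangle>0$ for $j\ne i$, scenario $i$ has

$$\|\nabla F(w)\|\ge\|\nabla P_i(w)\|\ge1 .$$

Finally, the output has the same law in all $n$ scenarios. The failure probabilities therefore sum to at least one, and one of them is at least $1/n$. ∎
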